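# The Sharp Dimension Dependence of Principal Differences Analysis for Differences on a Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal differences analysis (PDA) compares two distributions on $\mathbb R^d$ through the projection with the largest Wasserstein divergence. We determine how much of a difference on an axis-parallel box this projection must retain. Suppose the two box probabilities differ by a constant, and one distribution has standardized coordinates with densities bounded by a constant. Then some $O(\sqrt d)$-sparse projection has divergence at least $\exp(-O(\sqrt d))$. An isotropic sub-Gaussian example shows that both orders are optimal. For gaps between $2e^{-d}$ and $0.99$ and sufficiently large density bounds, we find the exponent up to universal constants in all three parameters. Further examples show that the loss can be superpolynomial just below the union-bound threshold, even with standard normal marginals, and for projections onto $d^{0.99}$ dimensions.

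## 1 Introduction

Two populations may differ in how often an individual has all of its measurements within their reference ranges. This is a difference in the probability of a box, and a general two-sample method should be able to see it.

The PDA method of Mueller and Jaakkola [1], and its sparse variant SPARDA, look for differences along a single direction. The Cramér–Wold theorem ensures that a distinguishing direction exists. Theorem 3 of [1] quantifies this in terms of

$$T_a(X,Y)=\big|\Pr(\|X\|_\infty\le a)-\Pr(\|Y\|_\infty\le a)\big|.$$

Its hypothesis can hold only if $T_a>de^{-a^2/2}$, a floor that comes from a union bound over the coordinates. In particular, it does not apply when $a\le\sqrt{2\log d}$. We ask two questions.

**(Q1)** Without this floor, how large a projected divergence is guaranteed, and how many features must the projection use?

**(Q2)** Can the loss be avoided by lowering the floor only slightly, by changing the divergence, or by using several projections?

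For a fixed gap and a fixed density bound, the answers to (Q1) are $\exp(-\Theta(\sqrt d))$ and $\Theta(\sqrt d)$ (Theorems 1 and 2). The guarantee assumes bounded densities and first moments for the coordinates of $Y$, and nothing about $X$. The matching example satisfies the distributional assumptions of [1] and can have $T_a\ge0.99$.

The worst-case answer to (Q2) is negative. Polynomial guarantees stop at the union bound (Theorem 3). Our matching example is also hidden from projected total variation. Finally, for $r\le cd/\log^2d$, the total variation guaranteed for the best $r$-dimensional projection is $\exp(-\min\{\sqrt d,d/r\})$, up to a factor $O(\log^2d)$ in the exponent (Theorems 1 and 4).

## 2 Related Work

Theorem 3 of [1] is based on a quantitative Cramér–Wold device of Jirak [2]. Zaitsev [3] showed that, without a regularity assumption, close projections need not give close distribution functions, even in the plane.

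Bobkov and Götze [4] bound the Wasserstein distance by a power of its largest projection. Their exponent on the ball is $2/(d+2)$, which Niles-Weed and Shkrob [5] proved optimal. Combining this comparison with a smoothed box indicator gives a guarantee of $\exp(-O(d\log d))$ for (Q1). Related separations are known for shallow and deep discriminators [6] and for shallow approximation of the maximum [7]. We know of no earlier matching bounds for (Q1).

The square root comes from the degree needed to approximate the Boolean OR function [8, 9]. We borrow several ideas from that subject and its neighbors.

- Lemma 1 is the dual polynomial of Bogdanov, Mande, Thaler and Williamson [10]. Turning a degree bound into small Fourier coefficients follows the idea of Sherstov's pattern matrix method [11].
- Our test function adapts Ambainis's variable-time search [12] and the use of exact zeros in [9]. We control its Fourier norm across infinitely sharp box boundaries, as well as its degree.
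- Lemma 4 follows the moment-matching argument of Wu and Yang [13].
- Theorem 4(a) is a version of the known weight–degree tradeoff for OR [10, 14], included for comparison.
- Gaussian noise with a random spike is a standard example for linear sketches [15]. Exponential indistinguishability was known for subsets of coordinates [10]. Theorem 4(b) obtains it for all linear maps of a given rank, using the trace-exponential potential of [16].

## 3 General Framework for Box Differences

Let $D$, $K$ and $\mathrm{TV}$ denote the squared $L_2$ Wasserstein distance, the Kolmogorov distance and total variation. The population value of the PDA objective is

$$\mathrm{PD}(X,Y)=\sup_{\|\beta\|_2=1}D(\beta^TX,\beta^TY).$$

A *box* is a product $Q=I_1\times\dots\times I_d$ of possibly unbounded intervals. Its *gap* is $|\Pr(X\in Q)-\Pr(Y\in Q)|$. The letters $c,C$ denote positive universal constants that may vary between occurrences.

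If $V$ has density at most $\Phi$, then $F_V$ is $\Phi$-Lipschitz. Since $F_U$ is monotone,

$$\sqrt{D(U,V)}\ \ge\ \int|F_U-F_V|\ \ge\ \frac{K(U,V)^2}{2\Phi}.\tag{1}$$

This explains the floor. Put $\kappa=\sum_i\Pr(|Y_i|>a)$ and suppose $T_a\ge\kappa+t$ with $t>0$. Then $\sum_i\Pr(|X_i|>a)\ge\kappa+t$, so some coordinate has $K(X_i,Y_i)\ge t/(2d)$. If the coordinates of $Y$ have densities at most $\Phi$, we obtain

$$T_a\ge\kappa+t\quad\Longrightarrow\quad \mathrm{PD}(X,Y)\ge\frac{t^4}{64\Phi^2d^4}.\tag{2}$$

Above the union bound, therefore, a single feature already reveals the difference.

## 4 Box Differences using Boolean Polynomials

### 4.1 Hiding a box

Random vectors $\xi,\xi'\in\{0,1\}^n$ are *$h$-wise indistinguishable* if their marginals agree on every set of at most $h$ coordinates. Such vectors can have very different probabilities of being zero when $h$ is a small multiple of $\sqrt n$.

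Each of our examples encodes the bits as a random point $Z(\xi)\in\mathbb R^d$, in which a nonzero bit pushes a coordinate out of the cube. Interactions among at most $h$ bits cancel between $Z(\xi)$ and $Z(\xi')$. The encoding makes the remaining interactions exponentially small after projection.

### 4.2 Detecting a box

To find a direction, we approximate $\mathbf 1_Q$ by a superposition of plane waves with small total weight. Let $m(x)$ be the fraction of coordinates with $x_i\notin I_i$. Sharper continuous approximations to $m$ have larger weight, so the following procedure uses them less often.

> **AMPLIFY procedure**
>
> **Input:** integers $\ell\ge1$, $J\ge0$, and functions $1\ge m_0\ge\dots\ge m_J\ge m$.
>
> 1. Set $\alpha_0=1$.
> 2. For $j=0,\dots,J$, set $y_j=4^j\alpha_jm_j$ and $\alpha_{j+1}=\alpha_j(1-y_j)$.
> 3. Let $\bar\alpha_j(u),\bar y_j(u)$ be the values obtained when every $m_j$ equals $u$. Set $q(y)=\prod_{s=1}^{\ell}\big(1-y/\bar y_J(s/d)\big)$.
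>
> **Output:** $F=q(y_J)\,\alpha_{J+1}^{49\ell}$.

The first factor suppresses points that violate between $1$ and $\ell$ constraints. The second suppresses points that violate more.

## 5 Theoretical Results

Proofs appear in the Supplementary Information. Throughout, $d\ge d_0$ and $\Phi\ge\Phi_0$ for sufficiently large universal constants, and $2e^{-d}\le\delta\le0.99$. Define

$$\ell=\lceil\log(2/\delta)\rceil,\qquad k=\sqrt{d\ell},\qquad L=\log(\Phi/\delta),\qquad H=L+k\log L.$$

**Theorem 1.** *Suppose each $Y_i$ has density at most $\Phi$ and $\mathbb E|Y_i|\le1$. If some box has gap at least $\delta$, there is a unit vector $\beta$ with $\|\beta\|_0\le99k$ such that*

$$D(\beta^TX,\beta^TY)\ge e^{-CH}\qquad\text{and}\qquad K(\beta^TX,\beta^TY)\ge e^{-CH}.$$

Call a pair *$\Phi$-regular* if both laws have:

- **(R1)** mean zero and identity covariance;
- **(R2)** continuous densities that are positive exactly on a common open ball;
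- **(R3)** unit projections with density at most $\Phi$ and moment generating function at most $e^{Ct^2}$;
- **(R4)** coordinate tails at most $(C/y)e^{-y^2/2}$.

These include assumptions (A2)–(A6) of [1], with the tail assumption read coordinatewise.

**Theorem 2.** *There are a $\Phi$-regular pair $X,Y$ and $a\in[1/2,2]$ with $T_a(X,Y)\ge\delta$ such that:*

1. *the marginals of $X$ and $Y$ agree on every set of at most $ck$ coordinates;*
2. *$\mathrm{PD}(X,Y)\le e^{-cH}$;*
3. *$\mathrm{TV}(AX,AY)\le(\Phi/\delta)^{r/2}L^{-ck}$ for every $r\ge1$ and every linear $A:\mathbb R^d\to\mathbb R^r$.*

Thus the infimum of $\mathrm{PD}$ over $\Phi$-regular pairs with gap at least $\delta$ is $e^{-\Theta(H)}$. For fixed $\delta$ and $\Phi$, this is $e^{-\Theta(\sqrt d)}$. On this example the population SPARDA objective vanishes identically at sparsity below $ck$. The empirical PDA value converges to $\mathrm{PD}$ as the sample grows, so no version of Theorem 3 of [1] without its floor can promise more than $e^{-cH}$.

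The next result shows that the coefficient of $\kappa$ in (2) cannot be reduced below one while keeping a polynomial guarantee. This example has Gaussian tails in place of (R2).

**Theorem 3.** *Let $g\sim N(0,1)$, $a\ge1$ and $\kappa=d\Pr(|g|>a)\le1$. Let $\eta\in(0,1)$ satisfy $\eta\sqrt d/a\ge C$. There are $X,Y$ with uncorrelated standard normal coordinates, and all unit projections of density at most $C$, such that*

$$T_a(X,Y)\ge(1-\eta)\kappa\qquad\text{and}\qquad\mathrm{PD}(X,Y)\le\exp(-c\eta\sqrt d/a).$$

For example, $\kappa=1$ and $\eta=0.01$ give $T_a\ge0.99$ and $\mathrm{PD}\le\exp(-c\sqrt{d/\log d})$.

Mueller and Jaakkola suggest using several projections. For fixed $\delta$ and $\Phi$, part 3 of Theorem 2 shows that a small multiple of $\sqrt d$ directions does not improve the order of the exponent. Our last theorem treats more directions.

**Theorem 4.**

*(a) Let $8\sqrt d\le r\le d$. If some box has gap at least $1/2$, then some set $S$ of at most $r$ coordinates has $\mathrm{TV}(X_S,Y_S)\ge e^{-Cd/r}$.*

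*(b) Let $\sqrt d\le r\le cd/\log^2d$. There is a pair satisfying (R1), with all unit projections of density at most $1$, such that $T_a(X,Y)\ge0.99$ for some $a$ and*

$$\mathrm{TV}(AX,AY)\le\exp\Big(-\frac{cd}{r\log^2d}\Big)\quad\text{for every linear }A:\mathbb R^d\to\mathbb R^r.$$

Total variation is subadditive over independent observations. For this pair, a test on held-out projected data therefore needs $\exp(\Omega(d/(r\log^2d)))$ observations, however well the $r$ directions were chosen. Counting the points inside the cube needs only a constant number.

## 6 Conclusion

With standardized marginals of bounded density, reducing a constant box difference to one dimension costs $\exp(\Theta(\sqrt d))$ in the worst case. Changing to total variation does not remove this cost, and additional projections make it polynomial only when their number is nearly linear in $d$.

The factor $\log^2d$ between the two parts of Theorem 4 remains open. Our lower bounds concern population divergences and held-out tests. They do not determine the power of a permutation test that fits and evaluates its direction on the same sample.

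# Supplementary Information

## S1 Proofs and Auxiliary Lemmas

We use the following theorem of [17].

**(RV)** If $U$ has independent coordinates with densities at most $M$, and $A$ is an $r\times d$ matrix with orthonormal rows, then $AU$ has density at most $(CM)^r$.

When bounding $\mathrm{TV}(AX,AY)$, we may assume that $A$ has orthonormal rows. We write $\psi$ for the difference of the two characteristic functions under discussion, and $|\xi|=\sum_i\xi_i$.

### S1.1 Proof of Theorem 1

Let $Q=\prod_iI_i$ have gap at least $\delta$. Since $\ell\le d$, there is a largest integer $J\ge0$ with $4^J\ell\le d$. Put

$$\eta=e^{-9\ell},\qquad w_j=\frac{\eta^28^{-j}}{20\Phi},\qquad\varepsilon=w_J.$$

Then $\varepsilon\ge e^{-CH}$. If $K(X_i,Y_i)>\varepsilon$ for some $i$, that coordinate proves the theorem by (1). Assume from now on that there is no such $i$.

**Step 1: smoothing.** Let $I_{ij}=I_i\cap[-1/w_j,1/w_j]$ and define

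$$\varphi_{ij}(t)=\min\{1,\operatorname{dist}(t,\mathbb R\setminus I_{ij})/w_j\},\qquad m_j(x)=\frac1d\sum_i\big(1-\varphi_{ij}(x_i)\big).$$

These satisfy $1\ge m_0\ge\dots\ge m_J\ge m$.

The function $\varphi_{ij}$ agrees with $\mathbf 1_{I_i}$ outside two intervals of length $w_j$ and the set $\{|t|\ge1/(2w_j)\}$. Under either $X_i$ or $Y_i$, this exceptional set has probability at most

$$2\Phi w_j+2w_j+6\varepsilon\le10\Phi w_j.$$

Hence the errors $e_j=4^j(m_j-m)$ satisfy $\mathbb E\sum_je_j\le\eta^2$ under both laws. Call $x$ *good* if $\sum_je_j(x)\le\eta$. Each law gives the good set probability at least $1-\eta$.

**Step 2: accuracy.** Let $F$ be the output of AMPLIFY. Since $y_{j+1}\le4y_j(1-y_j)$, induction gives $y_j,\alpha_j\in[0,1]$ everywhere. The recursion can be written as

$$\alpha_{i+1}=\alpha_i(1-4^im\alpha_i)-\alpha_i^2e_i.$$

For $0\le t\le1$, the map $\alpha\mapsto\alpha(1-t\alpha)$ is 1-Lipschitz on $[0,1]$. So whenever $4^jm\le1$,

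$$|\alpha_j-\bar\alpha_j(m)|\le\sum_{i<j}e_i,\qquad\bar\alpha_j(m)\ge1-\sum_{i<j}4^im\ge\frac23.$$

At good points with $4^jm\le1$, it follows that

$$|y_j-\bar y_j(m)|\le\eta,\qquad\bar y_j(m)\ge\tfrac23\,4^jm.\tag{3}$$

The bound on $\bar\alpha_J$ and the inequality $4^J>d/(4\ell)$ place the roots of $q$ at $\bar y_J(s/d)\in[s/(6\ell),1]$. Thus on $[0,1]$,

$$|q|\le\prod_{s\le\ell}\frac1{\bar y_J(s/d)}\le\frac{(6\ell)^\ell}{\ell!}\le e^{3\ell},\qquad|q'|\le\ell e^{3\ell}\le e^{4\ell}.$$

Consider a good point that violates $s=dm$ constraints.

- If $s=0$, then $\sum_jy_j\le\eta$. Hence $|F-1|\le(e^{4\ell}+49\ell)\eta\le e^{-4\ell}$.
- If $1\le s\le\ell$, then $y_J$ is within $\eta$ of a root of $q$. Hence $|F|\le e^{-5\ell}$.
- If $s>\ell$, some $j\le J$ has $4^jm\in(1/4,1]$. By (3), $y_j\ge1/7$. Hence $|F|\le e^{3\ell}(6/7)^{49\ell}\le e^{-4\ell}$.

At all other points, $|F-\mathbf 1_Q|\le2e^{3\ell}$. Under both laws, therefore, $\mathbb E|F-\mathbf 1_Q|\le2e^{-4\ell}\le\delta/4$. Consequently,

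$$|\mathbb EF(X)-\mathbb EF(Y)|\ge\delta/2.\tag{4}$$

**Step 3: Fourier weight.** For $f(x)=\int e^{i\omega^Tx}\,d\mu_f(\omega)$, define

$$\|f\|_*=\int\big(1+\sqrt{\varepsilon\|\omega\|_2}\big)\,d|\mu_f|(\omega).$$

The weight is submultiplicative, so $\|fg\|_*\le\|f\|_*\|g\|_*$.

The function $\varphi_{ij}$ has integral at most $2/w_j$ and variation at most $2$. Its derivative has variation at most $4/w_j$. Its Fourier transform is therefore bounded by

$$\min\{2/w_j,\ 2/|\omega|,\ 4/(w_j\omega^2)\}.$$

Integrating, and using $\varepsilon\le w_j$, gives $\|m_j\|_*\le C\log(1/w_j)\le C(L+j)$.

Put $M_j=1+4^j\|m_j\|_*$ and $N_j=\max\{1,\|\alpha_j\|_*\}$. Then $N_0=1$ and $N_{j+1}\le M_jN_j^2$, so

$$\log N_j\le\sum_{i<j}2^{j-1-i}\log M_i\le C2^j\log L.$$

Since $\ell2^J\le k$,

$$\|F\|_*\le e^{3\ell}(M_JN_J)^\ell N_{J+1}^{49\ell}\le e^{Ck\log L}.$$

As a polynomial in $m_0,\dots,m_J$, the function $F$ has degree at most $\ell2^J+49\ell2^{J+1}\le99k$. Each $\mu_{m_j}$ is supported on the coordinate axes. Thus $\mu_F$ is supported on vectors with at most $99k$ nonzero entries.

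**Step 4: a direction.** Put $\gamma=\delta/(4\|F\|_*)\ge e^{-CH}$. By (4), $\int|\psi|\,d|\mu_F|\ge\delta/2$. Some $99k$-sparse $\omega$ therefore satisfies

$$|\psi(\omega)|\ge\gamma\big(1+\sqrt{\varepsilon\|\omega\|_2}\big).$$

Since $\psi(0)=0$ and $|\psi|\le2$, we have $0<\|\omega\|_2\le4/(\varepsilon\gamma^2)\le e^{CH}$. Take $\beta=\omega/\|\omega\|_2$. The function $t\mapsto e^{it}$ is 1-Lipschitz, so

$$D(\beta^TX,\beta^TY)\ge\gamma^2/\|\omega\|_2^2\ge e^{-CH}.$$

Finally, $\mathbb E|\omega^TY|\le\sqrt d\,\|\omega\|_2$. Integration by parts on $[-M,M]$ and Markov's inequality give

$$\gamma\le(2M+4)K(\beta^TX,\beta^TY)+2\sqrt d\,\|\omega\|_2/M.$$

Taking $M=4\sqrt d\,\|\omega\|_2/\gamma$ proves the Kolmogorov bound. ∎

### S1.2 Proof of Theorem 2

**Step 1: the bits.** Let $R_n$ be a sum of $n$ independent uniform signs. For large $n$, the central limit theorem and the standard lower bound on binomial tails give

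$$\Pr(|R_n|>t\sqrt n)\ge\begin{cases}0.995,&0\le t\le1/200,\\ e^{-Ct^2},&1/200\le t\le\sqrt n/2.\end{cases}\tag{5}$$

We have $\sqrt\delta\le0.995$ and $\ell\le\min\{d,C\log(1/\delta)\}$. So for a small universal $c_0$, the integer $h=\lfloor c_0k\rfloor\ge1$ satisfies $\Pr(|R_d|>h)\ge\sqrt\delta$. Take $\xi,\xi'\in\{0,1\}^d$ from Lemma 1.

**Step 2: the encoding.** Put $w=C_1\sqrt\delta/\Phi$, where $C_1$ is a large constant and $\Phi_0$ is chosen large in terms of $C_1$. Take the following independent variables:

- uniform signs $\sigma_i$;
- $\tau_i$ with density proportional to $1/t$ on $[w,\sqrt w]$;
- $U_i,U_i'$ uniform on $(-w/4,w/4)$.

Define

$$Z_i(\xi)=\sigma_i\big(1+(2\xi_i-1)\tau_i\big)+U_i+U_i'.$$

Then $|Z_i|\le2$, and $\|Z(\xi)\|_\infty\le1$ exactly when $\xi=0$.

Given $\xi$, the characteristic function of $Z_i$ is

$$\operatorname{sinc}^2(w\omega/4)\,\big[\cos\omega\ \mathbb E\cos(\omega\tau_i)-(2\xi_i-1)\sin\omega\ \mathbb E\sin(\omega\tau_i)\big].$$

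Apply Lemma 3 with $\Lambda=\frac12\log(1/w)\ge L/4$. For $\lambda=L^{1/4}$ and large $\Phi_0$, Cauchy–Schwarz gives

$$|\cos\omega\ \mathbb E\cos(\omega\tau_i)|+\lambda\,|\sin\omega\ \mathbb E\sin(\omega\tau_i)|\le1.$$

By Lemma 2, the pair $Z(\xi),Z(\xi')$ satisfies

$$|\psi(\omega)|\le2L^{-h/4}\,\big|\mathbb Ee^{i\omega^TU}\big|^2.\tag{6}$$

**Step 3: projections.** Let $f,g$ be the densities of $AZ(\xi)$ and $AZ(\xi')$. Fourier inversion, (6), Plancherel's identity and (RV) give

$$\|f-g\|_\infty\le2L^{-h/4}(C/w)^r.$$

Given the bits, the coordinates are independent, symmetric and bounded by $2$. Hence $\mathbb Ee^{\theta^TZ}\le e^{2\|\theta\|_2^2}$. Averaging over a Gaussian $\theta$ gives $\mathbb Ee^{\|AZ\|_2^2/16}\le2^{r/2}$, and Cauchy–Schwarz then gives $\int\sqrt{f+g}\le C^r$. For large $C_1$,

$$\int|f-g|\le\|f-g\|_\infty^{1/2}\int\sqrt{f+g}\le(\Phi/\sqrt\delta)^{r/2}L^{-h/8}.\tag{7}$$

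**Step 4: regularity.** Define a background law as a mixture of two parts. With weight $1-\vartheta$, its coordinates are independent with the symmetric triangular density on $[-2,2]$. With weight $\vartheta$, its density is proportional to $(9d-\|x\|_2^2)_+$.

Mix each of $Z(\xi)$ and $Z(\xi')$, with weight $\sqrt\delta$, with this background. By sign symmetry, exchangeability and $h\ge1$, both mixtures have mean zero and the same covariance $vI$, where $v\in[1/2,2]$. Divide by $\sqrt v$ to obtain $X$ and $Y$, and set $a=v^{-1/2}$.

Now (R1), (R2), part 1 and $T_a\ge\delta$ hold by construction. The $\vartheta$-component has bounded support and bounded projected densities, so for small enough $\vartheta>0$ it affects (R3) and (R4) only through the constants. Outside that component the coordinates are bounded by $3$, which gives (R4). The bound on the moment generating function follows as in Step 3. By (RV), projected densities are at most $C\sqrt\delta/w+C\le\Phi$. Part 3 follows from (7).

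**Step 5: Wasserstein distance.** Fix a unit $\beta$ and write $D_\beta=D(\beta^TX,\beta^TY)$. Couple $X$ and $Y$ by sharing all randomness except the bits. The signs are independent and $\tau_i\le\sqrt w$, so $D_\beta\le8w$.

A maximal coupling, Cauchy–Schwarz and bounded fourth moments also give

$$D_\beta^2\le C\,\mathrm{TV}(\beta^TX,\beta^TY)\le C\sqrt\Phi\,L^{-h/8}.$$

Here we used (7) and the mixture weight $\sqrt\delta$. Multiplying the two bounds yields $D_\beta^3\le Ce^{-L/2}L^{-h/8}$, which proves part 2. ∎

**Lemma 1** ([10]). *For integers $0\le h<n$, there are exchangeable $h$-wise indistinguishable $\xi,\xi'\in\{0,1\}^n$ with $\Pr(\xi=0)=\Pr(|R_n|>h)$ and $\Pr(\xi'=0)=0$.*

*Proof.* Let $\mathcal S$ be the family of subsets of $\{1,\dots,n\}$ of size less than $(n-h)/2$. Put

$$p(x)=\frac{(-1)^{|x|}}{2^n|\mathcal S|}\Big(\sum_{S\in\mathcal S}(-1)^{\sum_{i\in S}x_i}\Big)^2.$$

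Parseval's identity gives $\sum_x|p(x)|=1$. The square has degree less than $n-h$, so $p$ is orthogonal to every function of at most $h$ bits. Thus $2p_+$ and $2p_-$ are $h$-wise indistinguishable probability laws. Finally, $2p(0)=2|\mathcal S|/2^n=\Pr(|R_n|>h)$. ∎

**Lemma 2.** *Let $\xi,\xi'$ be $h$-wise indistinguishable, $z:\{0,1\}\to[-1,1]$ and $\lambda\ge1$. If $|u_b|+\lambda|v_b|\le1$ for every $b$, then*

$$\Big|\mathbb E\prod_b\big(u_b+z(\xi_b)v_b\big)-\mathbb E\prod_b\big(u_b+z(\xi_b')v_b\big)\Big|\le2\lambda^{-h}.$$

*Proof.* Expand both products. Terms with at most $h$ factors $v_b$ cancel in expectation. In each expansion, the other terms have total modulus at most $\lambda^{-h}\prod_b(|u_b|+\lambda|v_b|)$. ∎

**Lemma 3.** *If $\tau$ has density $1/(\Lambda t)$ on $[se^{-\Lambda},s]$ with $\Lambda\ge1$, then for all $\omega$,*

$$(\mathbb E\cos\omega\tau)^2+c\Lambda(\mathbb E\sin\omega\tau)^2\le1.$$

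*Proof.* Rescale so that $s=1$. For $x\ge0$ we have $0\le\int_0^xt^{-1}\sin t\,dt\le\min\{x,2\}$. Hence $|\mathbb E\sin\omega\tau|\le2\min\{1,|\omega|\}/\Lambda$. On the other hand,

$$1-(\mathbb E\cos\omega\tau)^2\ge\mathbb E\sin^2\omega\tau\ge\frac1\Lambda\int_{1/2}^1\sin^2(\omega t)\,dt\ge\frac{c\min\{1,\omega^2\}}{\Lambda}.$$

The two estimates give the claim. ∎

### S1.3 Proof of Theorem 3

Let $\nu_0$ and $\nu_1$ be the laws of $g$ conditioned on $|g|\le a$ and on $|g|>a$. Let $u,v$ be their characteristic functions. The density of $\nu_0$ is bounded below on $[-1,1]$, and both laws are symmetric with second moment at most $Ca^2$. Therefore

$$1-|u(\omega)|\ge c\min\{1,\omega^2\},\qquad|v(\omega)-u(\omega)|\le Ca^2\min\{1,\omega^2\}.\tag{8}$$

**Construction.** Put $B=\lceil C_2a^2\rceil$ for a large constant $C_2$. Partition the coordinates into $n=\lfloor d/B\rfloor$ blocks of size at least $B$. Take $\xi,\xi'$ from Lemma 4, with $h=\lfloor\eta\sqrt n/7\rfloor\ge c\eta\sqrt d/a$.

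In each block whose bit is $1$, mark one uniformly chosen coordinate. Draw marked coordinates from $\nu_1$ and the others from $\nu_0$, independently. Finally, permute all coordinates uniformly. This defines $X$ from $\xi$ and $Y$ from $\xi'$.

Each coordinate is marked with probability $\kappa/d=\Pr(|g|>a)$, so it is standard normal. Sign symmetry makes the coordinates uncorrelated and bounds the fourth moment of every unit projection by $9$. The point lies in $[-a,a]^d$ exactly when all bits vanish, so $T_a\ge(1-\eta)\kappa$.

**Densities.** Fix a unit $\beta$ and condition on the marked set $O$. If $\sum_{i\in O}\beta_i^2\le1/2$, then (RV) applied to the unmarked coordinates bounds the projected density by $C$. Otherwise it is at most $Ca$, since $\nu_1$ has density at most $a$. By Markov's inequality, the second case has probability at most $2\Pr(|g|>a)\le2/a$. The unconditional density is thus at most $C$.

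**Projections.** A block $b$ has conditional characteristic function $u_b+\xi_bv_b$, where

$$u_b=\prod_{i\in b}u(\omega_i),\qquad v_b=\frac1{|b|}\sum_{i\in b}(v-u)(\omega_i)\prod_{j\in b\setminus\{i\}}u(\omega_j).$$

By (8),

$$|v_b|\le\frac{Ca^2}{B}\sum_{i\in b}\big(1-|u(\omega_i)|\big)\prod_{j\in b\setminus\{i\}}|u(\omega_j)|\le\frac{1-|u_b|}2.$$

The last step bounds the probability that exactly one of several independent events occurs by the probability that at least one does. Lemma 2 gives $|\psi|\le\varepsilon:=2^{1-h}$, and averaging over the permutation preserves this bound.

Zero means and unit variances also give $|\psi(t\beta)|\le t^2$, hence $|\psi(t\beta)|\le|t|\sqrt\varepsilon$. Write $U=\beta^TX$ and $V=\beta^TY$. Esseen's smoothing inequality, with $M=\varepsilon^{-1/4}$, gives

$$K(U,V)\le C\int_0^M\frac{|\psi(t\beta)|}{t}\,dt+\frac CM\le C\varepsilon^{1/4}.$$

Under the quantile coupling, Chebyshev's inequality gives $\mathbb E|U-V|=\int|F_U-F_V|\le C\sqrt{K(U,V)}$. By Hölder's inequality,

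$$D(U,V)\le(\mathbb E|U-V|)^{2/3}(\mathbb E|U-V|^4)^{1/3}\le C\varepsilon^{1/12}.$$

The assumption $\eta\sqrt d/a\ge C$ absorbs the leading constant. ∎

**Lemma 4.** *Let $0<\kappa\le1$, $0<\eta<1$ and $1\le h\le\eta\sqrt n/7$. There are $h$-wise indistinguishable $\xi,\xi'\in\{0,1\}^n$ with $\mathbb E|\xi|=\mathbb E|\xi'|=\kappa$ and $\Pr(\xi\ne0)-\Pr(\xi'\ne0)\ge(1-\eta)\kappa$.*

*Proof.* Let $p$ be a best uniform approximation to $1/s$ on $\{1,\dots,n\}$ of degree less than $h$. Its error $E$ is at most $1/2$. With $M=\max_{[1,n]}|p'|$, we have $\max_{[1,n]}|p|\le(3+M)/2$. Markov's polynomial inequality gives $M\le(2h^2/n)(3+M)$, so $M\le12h^2/n\le\eta^2/4$. At $s=\lceil2/\eta\rceil\le n$,

$$1-\eta/2\le1-1/s\le2E+(s-1)M\le2E+\eta/2.$$

Hence $2E\ge1-\eta$.

By linear programming duality, there are probability laws $\rho,\rho'$ on $\{1,\dots,n\}$ with equal moments of order less than $h$ and $\sum_s(\rho(s)-\rho'(s))/s=2E$. Let $\xi$ be exchangeable with $\Pr(|\xi|=s)=\kappa\rho(s)/s$ for $s\ge1$, and put the remaining mass at $0$. Define $\xi'$ from $\rho'$ in the same way.

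The sums $|\xi|$ and $|\xi'|$ have mean $\kappa$ and equal moments up to order $h$. For exchangeable bits, this implies $h$-wise indistinguishability. The difference in the probability of being nonzero is $2\kappa E$. ∎

### S1.4 Proof of Theorem 4

**Part (a).** Split the coordinates into $n=\lceil(8d/r)^2\rceil\le d$ blocks of size at most $2d/n$. Let $u(x)$ be the fraction of blocks in which $x$ violates a constraint of the box. With $h=\lceil3\sqrt n\rceil$ and $\mathcal T_h$ the Chebyshev polynomial, put

$$p(u)=\mathcal T_h\Big(\frac{1-u}{1-1/n}\Big)\Big/\mathcal T_h\Big(\frac1{1-1/n}\Big).$$

The denominator is at least $1+h^2/n\ge10$, so $|p(u(x))-\mathbf 1_Q(x)|\le1/10$ for all $x$. The coefficients of $p$ have total modulus at most $C^h$.

It follows that some product of at most $h$ block indicators has expectations under $X$ and $Y$ that differ by at least $0.3\,C^{-h}\ge e^{-Cd/r}$. This product depends on at most $2dh/n\le r$ coordinates.

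**Part (b).** We first choose a large constant $C_3$, then a small constant $c_1$. Put

$$h=\Big\lfloor\frac{c_1d}{r\log^2d}\Big\rfloor,\qquad n=(800h)^2,\qquad b=4\sqrt{\log d}.$$

The constant $c$ in the range of $r$ is chosen so that $h$ exceeds any required universal constant. Since $r\ge\sqrt d$, we also have $h\le r$ and $n\le d/\log^4d$.

*Construction.* Lemma 1 and (5) give $4h$-wise indistinguishable $\xi,\xi'\in\{0,1\}^n$ whose probabilities of being zero differ by at least $0.995$. Define

$$Z(\xi)=G+b\sum_{j=1}^n\xi_j\sigma_j\mathbf e_{i_j}.$$

Here $G\sim N(0,I_d)$, the $\sigma_j$ are uniform signs, and the $i_j$ are uniform on $\{1,\dots,d\}$, all independent.

We have $\Pr(\|G\|_\infty\ge b/2)\le1/d$. If $\xi\ne0$, the position of its first spike is shared with another with probability at most $n/d$. Thus

$$T_{b/2}(Z(\xi),Z(\xi'))\ge0.995-2(n+1)/d\ge0.99.$$

Both vectors have mean zero and covariance $vI$, where $v=1+b^2\mathbb E|\xi|/d\le2$. Divide by $\sqrt v$ to obtain $X$ and $Y$. The Gaussian term bounds their projected densities by $1$.

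*Separating the visible spikes.* Fix $A$ with $r$ orthonormal rows and put $v_j=bA\mathbf e_{i_j}$. Then $\mathbb Ev_jv_j^T=(b^2/d)I_r$. Let $\theta=C_3\log d$ and $M_0=0$. For $j=1,\dots,n$, set

$$x_j=\min\{1,\ 2\theta\,v_j^Te^{M_{j-1}}v_j\}.$$

If $x_j<1$, *accept* $j$ and put $M_j=M_{j-1}+\theta v_jv_j^T$. Otherwise *reject* $j$ and put $M_j=M_{j-1}$.

Acceptance implies $\theta\|v_j\|_2^2\le1/2$, so $e^{\theta v_jv_j^T}\preceq I+2\theta v_jv_j^T$. The Golden–Thompson inequality $\operatorname{tr}e^{M+N}\le\operatorname{tr}(e^Me^N)$ then gives

$$\operatorname{tr}e^{M_j}\le r+x_1+\dots+x_j.$$

As long as the partial sum is at most $h\le r$, the conditional mean of the next $x_j$ is at most $4\theta b^2r/d$. For small $c_1$, this is at most $h/(4n)$. Stop the sum when it first exceeds $h$. Since $e^x\le1+2x$ on $[0,1]$, the stopped sum has exponential moment at most $e^{h/2}$. Therefore

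$$\Pr\Big(\sum_jx_j>h\Big)\le e^{-h/2}.\tag{9}$$

Condition on positions $i_1,\dots,i_n$ outside this event. At most $h$ indices are rejected, and the matrix $V$ of accepted columns satisfies

$$\|V\|_{\mathrm{op}}^2\le\frac{\log(2r)}\theta\le\frac2{C_3},\qquad\|V\|_F^2\le\frac h{2\theta}\le\frac h{C_3}.\tag{10}$$

*Cancellation.* Take a measurable $f:\mathbb R^r\to[0,1]$ and put $\tilde f(\mu)=\mathbb Ef(AG+\mu)$. Differentiating the Gaussian density shows that the $s$th derivative of $\tilde f$ in any unit direction is at most $\sqrt{s!}$ in modulus, this being the $L_2$ norm of the $s$th Hermite polynomial.

Split $\sum_j\xi_j\sigma_jv_j$ into its rejected part $\mu_0$ and its accepted part $\mu_1$. Expand $\tilde f(\mu_0+\mu_1)$ around $\mu_0$ to order $2h-1$. For fixed signs, the Taylor polynomial is a sum of functions that each depend on at most $3h$ bits. Its expectation is therefore the same under $\xi$ and $\xi'$.

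The remainder is at most $\|\mu_1\|_2^{2h}/\sqrt{(2h)!}$. For any fixed bits, comparison of signs with Gaussians, Gaussian concentration and (10) give

$$\big(\mathbb E_\sigma\|\mu_1\|_2^{2h}\big)^{1/(2h)}\le C\big(\|V\|_F+\sqrt h\,\|V\|_{\mathrm{op}}\big)\le C\sqrt{h/C_3}.$$

Since $\sqrt{(2h)!}\ge(2h/e)^h$, the expected remainder is at most $e^{-h}$ for large $C_3$. Adding the two remainders and the exceptional probability in (9), we conclude that

$$\mathrm{TV}(AX,AY)\le2e^{-h}+e^{-h/2}\le\exp\Big(-\frac{cd}{r\log^2d}\Big).\qquad∎$$
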